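# A Phase Diagram for the Expressive Power of Rectifier Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent Neural Networks (RNNs) with rectifier nonlinearities are exponentially more efficient than shallow networks for some weights and no more efficient for others. Numerical evidence has suggested that the first case is the typical one. We settle this question for wide Gaussian networks, with or without weight sharing. The answer is governed by the gain $g$ of the recurrent weights and the number $M$ of input templates. Exponential depth efficiency holds with high probability if $g<M$ and fails with high probability if $g\ge M$. In particular, it fails for generalized tensor networks with unit-variance cores. For the standard ReLU RNN we determine every Tensor Train rank of the grid tensor up to polynomial factors. On sequences of length $T$, the middle rank is $(M\min(g,1/g))^{T/2}$ when $1/M<g<M$, and polynomial otherwise. Finally, almost every ReLU RNN whose recurrent matrix has norm below $1/M$ is exactly a multiplicative RNN, and this constant is sharp.

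## 1 Introduction

Tensor decompositions explain the efficiency of networks with multiplicative nonlinearities. Almost every such convolutional or recurrent network computes a function that a shallow network can realize only with exponential width (Cohen et al., 2016; Khrulkov et al., 2018). The networks used in practice have rectifiers instead, and for them the picture is incomplete.

Khrulkov, Hrinchuk and Oseledets (2019) constructed one rectifier RNN that requires an exponentially wide shallow network, and an open set of rectifier RNNs that require width one. From experiments with random weights they inferred that the second case becomes negligible as the length and the hidden size grow. They also left open what happens when the weights are shared across time.

Our objective is to find the ranks of a typical rectifier RNN. We show that they come from a competition between the number of inputs, which grows by a factor $M$ per step, and the relative influence of one input, which decays by a factor $\min(g,1/g)$ per step. For the standard ReLU RNN with polynomial hidden size, this gives four phases. Ranks are stated up to polynomial factors.

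| Gain | Middle Tensor Train rank | Width of an equivalent shallow network |
|---|---|---|
| $g\le 1/M$ | polynomial | exponential |
| $1/M<g\le1$ | $(Mg)^{T/2}$ | exponential |
| $1<g<M$ | $(M/g)^{T/2}$ | exponential |
| $g\ge M$ | polynomial | polynomial |

Vanishing and exploding signals therefore cost the same amount of rank. The largest possible growth rate is attained only at $g=1$, the initialization of He et al. (2015).

## 2 Related work

Grid tensors and generalized decompositions were introduced by Cohen and Shashua (2016), who showed that depth efficiency is incomplete for convolutional rectifier networks. Levine et al. (2017) proposed the Start-End separation rank, which on a grid is the middle Tensor Train (TT) rank, as a measure of long-term memory. They proved that it is bounded by the hidden size for one multiplicative layer and grows with the length once layers are stacked. Lizaire et al. (2026) studied stacking in linear and second-order RNNs. Krishnan and Mossel (2026) proved that a specific real-valued function on the Boolean cube is hard to compute exactly by ReLU networks of small depth. To our knowledge, the growth rate of the ranks of a random rectifier RNN has not been determined before.

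A separate literature studies signal propagation in random networks and singles out a critical gain (Bertschinger and Natschläger, 2004; Poole et al., 2016; Chen et al., 2018). Miller and Hardt (2019) showed that contractive RNNs are well approximated by networks with a finite window. Our results attach an exact measure of expressive power to the distance from criticality.

Several of our tools come from elsewhere. We handle shared weights by Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011). Counting dimensions over $\mathbb Q$ to prove lower bounds goes back to Shoup and Smolensky (1997). Our pair estimates are modeled on the transversality method of fractal geometry (Solomyak, 1995). Theorem 4.4 is a relative of a result of Prokaj and Simon (2021), by which the attractor of a typical piecewise linear system on the line with small slopes avoids the break points.

## 3 Random generalized tensor networks

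### 3.1 Grid tensors and their ranks

Fix $M\ge2$ templates and identify an input with a word $w=x_1\dots x_T\in[M]^T$. The *grid tensor* $\Gamma$ of a network lists its scores $\Gamma(w)$. We measure it in two ways.

The *TT-rank* $\operatorname{rk}_m$, for $1\le m<T$, is the rank of the matrix $(\Gamma(uv))_{u\in[M]^m,\,v\in[M]^{T-m}}$. It is the smallest hidden size at step $m$ of a multiplicative RNN that realizes $\Gamma$ (Oseledets, 2011).

The *shallow width* $S$ is the smallest number of terms in a representation
$$\Gamma(w)=\sum_{r=1}^S\lambda_r\max\big(f_{r1}(x_1),\dots,f_{rT}(x_T),0\big)$$
with arbitrary real $\lambda_r$ and $f_{rt}$. A *box* is a product of $T$ subsets of $[M]$.

**Lemma 3.1.** (a) A linear combination of $k$ box indicators has $S\le k+1$. (b) $\operatorname{rk}_m\le(MT+1)S$. (c) The entries of $\Gamma$ span a space of dimension at most $MTS$ over $\mathbb Q$.

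**Proof.** The indicator of $\prod_tB_t$ is $1-\max_t\mathbf 1[x_t\notin B_t]$, which gives (a). Each term of a shallow network takes at most $MT+1$ values and its sublevel sets are boxes, which gives (b); compare Cohen and Shashua (2016, Claim 9). Each entry is a sum of numbers $\lambda_rf_{rt}(x)$, which gives (c). ∎

### 3.2 Random rectifier RNNs

We consider two recurrent cells with hidden size $R$, gain $g>0$ and initial state $h_0=0$.

**Standard cell.** This is the usual ReLU RNN,
$$h_t=g\sqrt{2/R}\;W\operatorname{ReLU}(h_{t-1})+Ue_{x_t}+\beta b,$$
where $W,U,b$ have independent $N(0,1)$ entries and $\beta\ge0$ is fixed.

**Tensor cell.** This is the generalized RNN of Khrulkov et al. (2019) with $\xi(x,y)=\max(x,y,0)$,
$$h_{t,k}=g\sqrt{2/(LR)}\sum_{i\le L,\,j\le R}\mathcal G_{ijk}\max\big(a_i(x_t),h_{t-1,j}\big),$$
where $\mathcal G$ has independent $N(0,1)$ entries. The fixed vector $a(x)\in\mathbb R_{\ge0}^L$ is the positive part of the feature vector of template $x$. We assume that the $a(x)$ are pairwise linearly independent, as one-hot features are.

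Both cells have the form
$$p_t=\Phi_{x_t}(h_{t-1}),\qquad h_t=Gp_t,\qquad \Phi_x(h)=\Big(\big(\gamma\max(a_i(x),h_j)\big)_{i,j},\ \chi(x)\Big),$$
with $\gamma=g\sqrt{2/(LR)}$ and $G$ a standard Gaussian matrix. For the standard cell $L=1$, $a\equiv0$ and $\chi(x)=(e_x,\beta)$. For the tensor cell $\chi$ is absent. We call $p_t$ the *features*, and we call each maximum a *gate*. The last step has a single output, $\Gamma(w)=\langle o,p_T\rangle$, where $o$ is an independent standard Gaussian vector.

The weights of steps $1,\dots,T-1$ are either *shared* or *independent*. In the second case we write the matrices side by side in $G$ and place $p_t$ in the $t$-th block. All results hold in both cases.

## 4 Main results

In Sections 4.1 and 4.2 the cell, $M$ and $g$ are fixed, $T\to\infty$, and
$$T^K\le R\le2^T,$$
where $K$ is a sufficiently large absolute constant. The case of interest is polynomial $R$. *With high probability* means with probability $1-O(1/T)$.

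### 4.1 Tensor Train ranks

Define
$$N_m=\max\Big\{1,\ \min\Big\{\Big(\frac{M}{\max(g,1)}\Big)^{m},\ \big(M\min(g,1)\big)^{T-m}\Big\}\Big\}.$$

**Theorem 4.1 (Rank law).** Consider the standard cell with any $g>0$, or the tensor cell with $g>1$. With high probability,
$$R^{-6}N_m\le\operatorname{rk}_m\le R^2N_m\qquad\text{for all }1\le m<T.$$

At $g=1$, a single ReLU layer thus comes within a polynomial factor of the largest ranks that any tensor can have. Stacking layers, which raises the separation rank of multiplicative networks, has almost no room to raise it here.

Informally, the rank counts the gates that a part of the word leaves undecided. If $g<1$, everything before the last $k$ inputs moves a neuron by about $g^k$, so a fraction $g^k$ of the $M^k$ suffixes leave its gate undecided. If $g>1$, the state grows and everything after the first $k$ inputs has relative effect $g^{-k}$, so a fraction $g^{-k}$ of the $M^k$ prefixes leave a gate undecided.

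The converse is the main difficulty, since exponentially many entries depend on polynomially many weights. We shift the weights of one neuron by an exponentially small amount and show that about $N_m$ of its gates flip in distinct rows and columns. Two such nearby networks cannot both have low rank, and this forces networks of low rank to be rare. The proof is in Appendices A.4 and A.5.

### 4.2 Expressivity

**Theorem 4.2 (Threshold for depth efficiency).** For either cell, the following hold with high probability.

1. If $g\ge M$, then $S\le R^2$.
2. If $1<g<M$, then $R^{-7}(M/g)^{T/2}\le S\le R^2(M/g)^T$.
3. If $g\le1$, then $S\ge R^{-1}2^{T/2}$.

For the tensor cell, part 1 also holds when $g\ge M$ depends on $T$ and $R$.

The upper bounds are proved in Appendix A.4 and part 3 in Appendix A.6. The lower bound in part 2 follows from Theorem 4.1 with $m=\lceil T/2\rceil$ and Lemma 3.1(b).

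Cores whose entries have variance one correspond to $g=\sqrt{LR/2}$, so we obtain the following.

**Corollary 4.3.** With high probability, a generalized rectifier RNN with $N(0,1)$ cores has the same grid tensor as a shallow rectifier network of width at most $R^2$.

The expectation of Khrulkov et al. (2019) is therefore correct for properly scaled cores, including shared ones, and false for unscaled cores. In the latter case, the collapse that they found on an open set becomes the typical behavior, with polynomial width in place of width one.

### 4.3 Arbitrary weights

The transition at $1/M$ has a counterpart that needs neither large width nor a random recurrent matrix. Consider the network
$$h_t=W\operatorname{ReLU}(h_{t-1})+Ue_{x_t}+b,\qquad h_0=0,\qquad \ell(w)=\langle o,\operatorname{ReLU}(h_{|w|})\rangle$$
on words of all lengths. Call it *multiplicative* if there are finite matrices $A_x$ and vectors $\mu,\lambda$ with $\ell(x_1\dots x_t)=\lambda^\top A_{x_t}\cdots A_{x_1}\mu$ for every word. This is a TT-network with shared cores, also known as a weighted automaton.

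**Theorem 4.4 (Exact reduction to a multiplicative RNN).** If $\|W\|_2<1/M$, then for every $U$ and $o$ and almost every $b$ the network is multiplicative. For every $\rho\in(1/M,1)$, the one-neuron network with $W=\rho$ is not multiplicative for a set of $(U,b,o)$ of positive measure.

The proof is in Appendix A.7.

## 5 Conclusion

We determined when a typical rectifier RNN is exponentially more efficient than a shallow network, and how large a multiplicative RNN must be to reproduce the standard one. Both answers depend on the gain alone once $M$ is fixed, and neither is affected by weight sharing.

Our statements concern exact realization of grid tensors. In the setting of Theorem 4.1 with $g\ne1$, Lemma A.3(b) shows that $O(\log R)$ inputs determine the score to any inverse-polynomial accuracy, relative to its scale. The exponential ranks then reflect fine structure of the score. We have not optimized $K$. We leave open the exact exponent of $S$ for $g<M$, and the TT-ranks of the tensor cell for $g\le1$.

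## A Proofs

Throughout, $T$ is large. Positive constants $c,C$, and those implicit in $\asymp$, may depend on $M$, $g$ and the cell. Exponents in $T^{O(1)}$ are absolute and do not depend on $K$, which is chosen last. Hence $\eta=R^{-1/4}$ is smaller than every $T^{-O(1)}$ that occurs.

An event is *negligible* if its probability is at most $Ce^{-cT^2}$. A union of $e^{O(T)}$ negligible events is negligible. Put $A=\max_{i,x}a_i(x)$, $p_0=0$ and
$$\sigma_t^2=g^2+g^4+\dots+g^{2t}.$$
Then $g^k\sigma_t\le\sigma_{t+k}$ and $\sigma_{t+1}\asymp g\sigma_t$. We write $\theta(p,p')$ for the sine of the angle between $p$ and $p'$. Fix disjoint groups of neurons $J_1,\dots,J_{T-1}$, each of size $\lfloor R/T\rfloor$.

### A.1 Gaussian tools

A *query list* is a list of at most $2T$ vectors, each a measurable function of the images under $G$ of the earlier ones. The features of two words at times $t<T$ are an example.

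**Lemma A.1.** Let $V$ be the span of a query list. There are a standard Gaussian $R\times2T$ matrix $Z$ and an isometric embedding of $V$ in $\mathbb R^{2T}$ under which $Gp=Zp$ for all $p\in V$. The queries are functions of $Z$. Given $Z$, the restriction of $G$ to $V^\perp$ is standard Gaussian.

**Proof.** Apply Gram–Schmidt to the list. Given the earlier answers, a new orthonormal vector $e$ is fixed and orthogonal to all earlier queries. So $Ge$ is a fresh standard Gaussian vector, and $G$ remains standard Gaussian on the new orthogonal complement. Take $Ge$ as the next column of $Z$. When a query adds no new direction, or the list has ended, append an independent Gaussian column. ∎

For a function of $z\in\mathbb R^{2T}$, let $\hat{\mathbb E}$ denote its average over the rows $Z_j$ and $\mathbb E_z$ its standard Gaussian mean. Define $\hat{\mathbb P}$ and $\mathbb P_z$ likewise. A *small network* is a ReLU network on $\mathbb R^{2T}$ with one hidden layer of at most $3T$ units. Call $Z$ *regular* if:

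- $|Z_j|\le T$ for all $j$;
- $|\hat{\mathbb P}(B)-\mathbb P_z(B)|\le R^{-1/3}$ for every Boolean combination $B$ of four sets $\{f>y\}$ with $f$ a small network, and the same holds when $\hat{\mathbb P}$ is taken over any one group $J_t$.

**Lemma A.2.** The event that $Z$ is not regular is negligible. Suppose that $Z$ is regular, $f$ is a small network with $|f(z)|\le|z|$, and $B$ is $\mathbb R^{2T}$ or an intersection of two half-spaces. Then $|\hat{\mathbb E}f^2\mathbf 1_B-\mathbb E_zf^2\mathbf 1_B|\le\eta/4$.

**Proof.** The first condition is a chi-squared tail bound. Thresholded ReLU networks with one hidden layer and $P$ parameters have VC dimension $O(P\log P)$ (Bartlett et al., 2019). Our class therefore has dimension $d=O(T^2\log T)$. With $n$ samples, a deviation above $\epsilon$ has probability at most $8(n+1)^de^{-n\epsilon^2/32}$ (Vapnik and Chervonenkis, 1971). This is negligible for $n\ge R/(2T)$ and $\epsilon=R^{-1/3}$.

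For the last claim, integrate the measures of $\{f^2>y\}\cap B$ over $y$. The range $y\le T^2$ contributes an error of at most $T^2R^{-1/3}$, and the rest at most $Ce^{-cT^2}$. ∎

In particular, outside a negligible event, the matrices $Z$ attached to all pairs of words are regular.

### A.2 Propagation of norms and angles

Let $\psi$ be the unit vector with equal positive entries on the coordinates $(i,j)$ and zeros on $\chi$. For independent weights we place a copy in every block. In both cases $|\psi|^2\le T$, and $|\langle\psi,p\rangle|\le|p|$ for $p$ supported in one block.

**Lemma A.3.** Let $Z$ be regular, $p,p'\in V$, $q=\Phi_x(Gp)$ and $q'=\Phi_{x'}(Gp')$.

(a) $g^2((1-\eta)|p|^2+c)\le|q|^2\le g^2((1+\eta)|p|^2+C)$. Consequently $|p_t(w)|\asymp\sigma_t$ for $t\ge1$.

(b) $|q-q'|\le(1+\eta)g|p-p'|+Cg\,\mathbf 1[x\ne x']$.

(c) $\langle\psi,q\rangle\ge cg|p|$.

Suppose further that $p,p'$ are features of words, possibly $p_0$, so that $\langle p,p'\rangle\ge0$.

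(d) If $x\ne x'$, then $\operatorname{dist}(q,\mathbb Rq')\ge c$. If $p'=0\ne p$, then $\operatorname{dist}(q,\mathbb Rq')\ge c|p|$.

(e) If $p,p'\ne0$, then
$$\operatorname{dist}(q,\mathbb Rq')\ge\frac{g\operatorname{dist}(p,\mathbb Rp')}{1+C\big(\theta(p,p')+A/|p|+A/|p'|+\eta\big)}.$$

**Proof.** (a) The difference $\max(a,y)^2-(y^+)^2$ lies in $[0,a^2]$ and equals $a^2$ for $y\le0$. Also $\hat{\mathbb P}(z\cdot p\le0)\ge1/3$, and $2\hat{\mathbb E}((z\cdot p)^+)^2=(1\pm\eta)|p|^2$. Finally, $a(x)$ or $\chi(x)$ is nonzero. The consequence follows because $(1\pm\eta)^T\asymp1$.

(b) For $a\ge0$ we have $|\max(a,y)-\max(a,y')|\le|y^+-y'^+|$. Moreover,
$$(y^+-y'^+)^2+((-y)^+-(-y')^+)^2\le(y-y')^2.$$
By the symmetry $z\mapsto-z$, the function $\max(a,z\cdot p)-\max(a,z\cdot p')$ has Gaussian mean square at most $|p-p'|^2/2$. Apply Lemma A.2. Changing $x$ moves $\Phi_x(h)$ by at most $Cg$.

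(c) We have $\langle\psi,q\rangle\ge\sqrt2\,g\,\hat{\mathbb E}(z\cdot p)^+$, and $\hat{\mathbb P}(z\cdot p\ge|p|)\ge c$.

(d) For the standard cell, the first claim follows from the coordinates $e_x,e_{x'}$. For the tensor cell, at least a fifth of the rows have $Z_j\cdot p\le0$ and $Z_j\cdot p'\le0$. On these rows $q$ and $q'$ equal $\gamma a(x)$ and $\gamma a(x')$, which are linearly independent.

If $p'=0$, then $q'_{1j}$ does not depend on $j$. However, $q_{1j}=\gamma a_1(x)$ on a third of the rows, and $q_{1j}\ge\gamma(A+|p|)$ on a fraction $c$ of them. This gives the second claim.

(e) Let $B=\{z\cdot p>A,\ z\cdot p'>A\}$. For every real $\kappa$,
$$|q-\kappa q'|^2\ge2g^2\,\hat{\mathbb E}\big[(z\cdot(p-\kappa p'))^2\mathbf 1_B\big].$$
For a unit vector $d\in\operatorname{span}(p,p')$ we have $2\mathbb E_z(z\cdot d)^2\mathbf 1[z\cdot p>0]=1$. The set $\{z\cdot p>0\}\setminus B$ is covered by a wedge of angle at most $C\theta(p,p')$ and two slabs of widths $A/|p|$ and $A/|p'|$. Hence
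$$2\mathbb E_z(z\cdot d)^2\mathbf 1_B\ge1-C\big(\theta(p,p')+A/|p|+A/|p'|\big).$$
The left side is also at least $c$, because $\mathbb P_z(B)\ge c$. Use Lemma A.2 and the inequality $\max(c,1-y)\ge1/(1+y/c)$ for $y\ge0$ and $c\le1$. ∎

**Lemma A.4.** Consider the standard cell, or the tensor cell with $g>1$. Let $Z$ be regular for the features of $w$ and $w'$. For $t,t'\ge1$, put $r_k=\operatorname{dist}(p_{t+k}(w),\mathbb Rp_{t'+k}(w'))$. Then $r_k\ge cg^kr_0/T$.

**Proof.** For independent weights and $t\ne t'$ the features are orthogonal, and the claim follows from Lemma A.3(a). Otherwise assume $r_0>0$ and let $s_k=|p_{t+k}(w)|$, so that the sine of the angle is $r_k/s_k$. Lemma A.3(e) gives
$$\frac{g^{k+1}}{r_{k+1}}\le(1+C\epsilon_k)\frac{g^k}{r_k}+C\frac{g^k}{s_k},\qquad \epsilon_k=\eta+\frac A{\sigma_{t+k}}+\frac A{\sigma_{t'+k}}.$$
Here $\sum_k\epsilon_k\le C$, since $A=0$ or $g>1$. Also $s_k\ge cg^k\sigma_t\ge cg^kr_0$. Iterating gives $g^k/r_k\le CT/r_0$. ∎

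### A.3 Shifting one neuron

Let $\Psi_j=e_j\psi^\top$. Adding a multiple of $\Psi_j$ to $G$ changes the incoming weights of neuron $j$.

**Lemma A.5.** Fix $w$, $j$ and $s\in(0,1]$. Outside a negligible event, for all $2\le t<T$,
$$cs\sigma_t\le h_{t,j}(w;G+s\Psi_j)-h_{t,j}(w;G)\le Cs\sigma_t.$$

**Proof.** Let $\tilde p_t$ be the features of the shifted network. They satisfy $\tilde p_{t+1}=\Phi_{x_{t+1}}(G\tilde p_t+s\langle\psi,\tilde p_t\rangle e_j)$. So the $p_t$ and $\tilde p_t$ form a query list for $G$, and we may assume that its matrix $Z$ is regular.

Put $d_t=|\tilde p_t-p_t|$, so that $d_1=0$. The map $\Phi_x$ is $g\sqrt{2/R}$-Lipschitz, so Lemma A.3 gives
$$d_{t+1}\le(1+\eta)gd_t+g\sqrt{2/R}\,s\,(C\sigma_t+d_t).$$
Hence $d_t\le CTs\sigma_t/\sqrt R$. The difference in the statement equals
$$s\langle\psi,\tilde p_t\rangle+Z_j\cdot(\tilde p_t-p_t).$$
The first term is $\asymp s\sigma_t$ by Lemma A.3(a),(c). The second has absolute value at most $Td_t=o(s\sigma_t)$. ∎

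**Lemma A.6.** Let $\mathcal E$ be a measurable set of matrices, and suppose $ks\le T^{-2}$. If $\mathcal E$ is disjoint from $\mathcal E+is\Psi_j$ for $i=1,\dots,k$, then $\mathbb P(\mathcal E)\le e^2/(k+1)+Ce^{-cT^2}$.

**Proof.** Remove from $\mathcal E$ the negligible set where $|\langle G,\Psi_j\rangle|>T^2$. On the rest, a translation by at most $T^{-2}\Psi_j$ multiplies the Gaussian density by at least $e^{-2}$. The $k+1$ translates are pairwise disjoint. ∎

**Lemma A.7.** For every $w$, $j$, $1\le t<T$ and $\delta\ge e^{-O(T)}$,
$$\mathbb P\big(|h_{t,j}(w)|\le\delta\sigma_t\big)\le CT^2\delta.$$

**Proof.** For $t=1$ the variable is Gaussian with standard deviation $\asymp\sigma_1$. For $t\ge2$, take $s=3\delta/c$ with $c$ from Lemma A.5, and $k=\lfloor T^{-2}/s\rfloor$. Let $\mathcal E$ be the event in question, intersected with the conclusions of Lemma A.5 for the shifts $s,2s,\dots,ks$. Each shift increases $h_{t,j}$ by at least $3\delta\sigma_t$ and therefore leaves $\mathcal E$. Apply Lemma A.6. ∎

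### A.4 Upper bounds in Theorems 4.1 and 4.2

We always have $\operatorname{rk}_m\le\min(M^m,M^{T-m})$, which settles $g=1$. Negligible events contribute $o(1)$ to the expectations below.

**The standard cell with $g<1$.** Fix $m$. For $v\in[M]^k$ with $0\le k<T-m$ and a neuron $j$, consider the function $u\mapsto\operatorname{ReLU}(h_{m+k,j}(uv))$ on $[M]^m$. Call $(v,j)$ *undecided* if $k=0$, or if $h_{m+k,j}(uv)$ is positive for some $u$ and not for others.

For a decided pair, the function is zero or an affine combination of the functions belonging to $v$ with its last letter removed. Every column of the matrix defining $\operatorname{rk}_m$ is an affine combination of such functions. Thus $\operatorname{rk}_m$ is at most one plus the number of undecided pairs.

Lemma A.3(a),(b) gives $|p_{m+k}(uv)-p_{m+k}(u'v)|\le Cg^k$. Since $|Z_j|\le T$, an undecided pair has $|h_{m+k,j}(u_0v)|\le CTg^k$ for a fixed $u_0$. By Lemma A.7 this has probability at most $CT^3g^k$. Therefore
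$$\mathbb E\operatorname{rk}_m\le CRT^4\max\big(1,(Mg)^{T-m}\big).$$

**Either cell with $g>1$.** Call a prefix $u$ of length $k$ *decided* if, for each $k\le t<T$ and each $j$, either $h_{t,j}>A$ for all continuations of $u$ or $h_{t,j}<0$ for all of them. In that case $p_{t+1}$ is a fixed linear function of $h_t$ plus a vector depending only on $x_{t+1}$. On the continuations of $u$, the score is then a sum of functions of single letters.

Let $D_k$ be the number of undecided prefixes of length $k$. The decided rows lie in a space of dimension at most $MT$, so
$$\operatorname{rk}_m\le MT+D_m.$$
Now read a word until its prefix is decided or the word ends. This partitions $[M]^T$ into at most $1+M\sum_{k<T}D_k$ cylinders. On each of them the score is a combination of at most $MT$ box indicators. Lemma 3.1(a) gives
$$S\le CT\Big(1+\sum_{k<T}D_k\Big).$$

By Lemma A.3(b), two continuations of $u$ have features at time $t$ within distance $Cg^{t-k}$. If $u$ is undecided, a fixed continuation therefore satisfies, for some $t$ and $j$,
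$$|h_{t,j}|\le A+CTg^{t-k}\le CTg^{-k}\sigma_t.$$
Lemma A.7 and a union bound give $\mathbb ED_k\le CRT^4(M/g)^k$.

In both cases, Markov's inequality with a factor $T^2$ and a union bound over the cuts prove the stated upper bounds.

For the tensor cell and $g\ge M$, the constants in Lemma A.3(a)–(c), Lemmas A.5–A.7 and the last argument do not depend on $g$. We may also replace $g^{-k}$ by the larger number $M^{-k}$ before applying Lemma A.7. This proves the last sentence of Theorem 4.2. ∎

### A.5 Lower bound in Theorem 4.1

We prove the bound for a fixed $m$ with failure probability $O(T^{-2})$. Since $\Gamma\ne0$ almost surely, we may assume $N_m\ge R^6$. Then $1/M<g<M$ and $T-m\ge6K\log_MT$.

Put $n=T-2$ and fix the last two letters to be $1$. For the tensor cell choose $i_*$ with $a_*:=a_{i_*}(1)>0$. For the standard cell take $i_*=1$ and $a_*=0$. For $w\in[M]^n$ write
$$p(w)=p_n(w),\qquad q(w)=p_{n+1}(w1),\qquad H_j(w)=(Gq(w))_j,\qquad\sigma=\sigma_{n+1}.$$
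Define the gate matrix $B_j=(\mathbf 1[H_j(uv)>a_*])_{u\in[M]^m,\,v\in[M]^{n-m}}$.

We first show that no cancellation can hide the rank of a gate matrix. Run the network on a word $w$ with indeterminate weights. Replace each maximum by the argument that it selects at the actual weights, choosing $a_i(x)$ in a tie. This gives the *frozen polynomial* $P_w$, which satisfies $P_w(G,o)=\Gamma(w)$. Only finitely many polynomials can arise in this way.

**Lemma A.8.** Almost surely, $\operatorname{rk}_m\ge\operatorname{rank}B_j-1$ for every $j$.

**Proof.** Almost surely, no nonzero minor of any possible matrix of frozen polynomials vanishes at $(G,o)$. So $\operatorname{rk}_m$ is at least the rank of $(P_{uv})$ at any values of the indeterminates. Take the readout to be the unit vector at $(i_*,j)$.

For the tensor cell, set all other weights to zero. The columns ending in $11$ become $\gamma a_*(\mathbf 1\mathbf 1^\top-B_j)$. For the standard cell, set $W=0$, $b=0$ and all entries of $U$ to one. These columns become $\gamma B_j$. ∎

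Next we choose words whose features are well separated. Write $w'\sim w$ if $w'\ne w$ and the two words lie in the same row or the same column.

**Lemma A.9.** There are a product set $\mathcal W\subseteq[M]^m\times[M]^{n-m}$ with $|\mathcal W|\ge M^TT^{-O(1)}$ and deterministic numbers $\theta_{ww'}>0$ with the following properties. For $w,w'\in\mathcal W$ with regular $Z$:

(i) $\theta(p(w),p_t(w'))\ge T^{-6}$ for $1\le t<n$;

(ii) $\theta(p(w),p(w'))\ge\theta_{ww'}$ if $w\ne w'$.

Moreover, for every $w\in\mathcal W$,
$$\sum_{w'\ne w}\theta_{ww'}^{-1}\le T^{O(1)}M^T,\qquad\sum_{w'\sim w}\theta_{ww'}^{-1}\le T^{O(1)}M^T/N_m.$$

**Proof.** For independent weights, (i) is trivial. We use Lemma A.3(d) to create a distance and Lemma A.4 to propagate it.

*Case $g>1$.* Take all words. For (i), start from $p_{n-t+1}(w)$ and $p_1(w')$, where $r_0\ge c\sigma_{n-t+1}$. The final sine is at least $c/T$.

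For (ii), start at the first position $k$ where the words differ. This gives $\theta_{ww'}=cg^{-k}/T$. There are at most $M^{n-k+1}$ such words $w'$, and at most $M^{m-k+1}$ in the column of $w$. Since $g<M$, the sums over all words, over the column and over the row are at most $T^{O(1)}$ times $M^n$, $M^m$ and $M^{n-m}g^m$ respectively.

*Case $g\le1$.* Let $n_0=\lceil3\log_MT\rceil$. Take the rows that avoid the run $1^{n_0}$, and the columns $2\,v\,2\,1^{n_0}$ in which $v$ avoids that run. A random word contains the run with probability at most $T^{-2}$, which gives the bound on $|\mathcal W|$.

In a word of $\mathcal W$ the run occurs only at the end. Compare $w$ with the first $t<n$ letters of $w'$, reading from the right. Within $n_0$ steps we meet different letters or reach the start of $w'$. Hence the sine in (i) is at least $cg^{n_0}/T^2\ge T^{-6}$.

For (ii), start at the last position $k$ where the words differ. This gives $\theta_{ww'}=cg^{n-k}/T^2$. There are at most $M^k$ such words, and at most $M^{k-m}$ in the row of $w$. Since $Mg>1$, the three sums are at most $T^{O(1)}$ times $M^n$, $M^mg^{m-n}$ and $M^{n-m}$ respectively.

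In both cases the column and row bounds are at most $T^{O(1)}M^T/N_m$. ∎

The next lemma shows that shared weights still supply fresh randomness at the last step.

**Lemma A.10.** Let $w,w'\in\mathcal W$, possibly equal. Query their features at times $t\le n$ and suppose that $Z$ is regular. Write $p,p',q,q'$ for $p(w),p(w'),q(w),q(w')$. Then, for all real $\alpha,\alpha'$,
$$\operatorname{dist}(\alpha q+\alpha'q',V)\ge T^{-O(1)}|\alpha p+\alpha'p'|.$$

**Proof.** Subtract any element of $V$ from $\alpha q+\alpha'q'$. The coordinate $(i_*,j)$ of the result is $\gamma f(Z_j)$, where
$$f(z)=\alpha\max(a_*,z\cdot p)+\alpha'\max(a_*,z\cdot p')+\sum_{i\le2T}\beta_i\max(\tau_i,z\cdot\pi_i).$$
The coefficients $\beta_i$ are arbitrary, and the $\tau_i$ are thresholds. Each $\pi_i$ is zero or a feature from a time before $n$. By Lemma A.9(i), each nonzero $\pi_i$ has $\theta(\pi_i,p)\ge\zeta$ and $\theta(\pi_i,p')\ge\zeta$, where $\zeta=T^{-6}$.

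Put $d=\alpha p+\alpha'p'$ and $r=\zeta/(16T)$. We will show that
$$\mathbb P_z\big(|f|\ge r|d|/96\big)\ge cr.\tag{1}$$
Since $f$ is a small network, regularity then gives $\hat{\mathbb E}f^2\ge cr^3|d|^2$, which proves the lemma.

The angle between $p$ and $p'$ is at most $\pi/2$. In a plane containing them, consider the two unit vectors at angle $\pi/8$ from their bisector. One of these, $e$, satisfies
$$p\cdot e\ge|p|/3,\qquad p'\cdot e\ge|p'|/3,\qquad|d\cdot e|\ge|d|/3.$$
Write $z=z_\perp+ye$ with $z_\perp\perp e$. For fixed $z_\perp$, the function $f$ is piecewise affine in $y$. Its first two terms have break points $y_0$ and $y_0'$, where the slope jumps by $\alpha\,p\cdot e$ and $\alpha'p'\cdot e$. These jumps add up to $d\cdot e$. With probability at least $3/4$ we have $|y_0|,|y_0'|\le C$.

Let $\hat\pi_i=\pi_i/|\pi_i|$ and $\kappa=(e\cdot\hat\pi_i)/(e\cdot p)$. Then
$$(z_\perp+y_0e)\cdot\hat\pi_i=z_\perp\cdot(\hat\pi_i-\kappa p)+\text{const}.$$
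The vector $\hat\pi_i-\kappa p$ is orthogonal to $e$ and has length at least $\zeta$. So this variable is Gaussian with standard deviation at least $\zeta$. Hence the $i$-th term has a break point within distance $r$ of $y_0$ with probability at most $r/\zeta$. The same holds for $y_0'$.

With probability at least $1/2$, therefore, $|y_0|,|y_0'|\le C$ and no other term has a break point within distance $r$ of either. Fix such a $z_\perp$.

If $|y_0-y_0'|>r/2$, consider the four intervals of length $r/2$ adjacent to the two points. Otherwise consider the two intervals of length $r/2$ immediately outside the pair. The function $f$ is affine on each of these intervals. Because the jumps add up to $d\cdot e$, one of the slopes has absolute value at least $|d\cdot e|/4\ge|d|/12$. On at least half of that interval, $|f|\ge r|d|/96$. This proves (1). ∎

By Lemma A.1, given a regular $Z$, the pairs $(H_j(w),H_j(w'))$ are Gaussian and independent over $j$. Their covariance is the Gram matrix of the components of $q,q'$ orthogonal to $V$. Lemmas A.9 and A.10 imply
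$$\operatorname{Var}(H_j(w)\mid Z)\ge T^{-O(1)}\sigma^2,\qquad\text{joint density}\le\frac{T^{O(1)}}{\sigma^2\theta_{ww'}}\quad(w\ne w').\tag{2}$$

**Counting gates near the threshold.** Put $\delta=R^{-5}N_m/M^T$. Let $I_w=(a_*-l_w,a_*]$ be the interval of measure $\delta$ under $N(0,|q(w)|^2)$. Outside a negligible event, $l_w\asymp\delta\sigma$ for all $w$. Define
$$X_w=\#\{j:H_j(w)\in I_w\},\qquad X=\sum_{w\in\mathcal W}X_w.$$

Condition on a regular $Z$ for a pair $w,w'$. Let $\bar q$ be the projection of $q(w)$ on $V$, let $\tau^2=|q(w)|^2-|\bar q|^2$, and let $\varphi_\tau$ be the $N(0,\tau^2)$ density. Then
$$\mathbb E[X_w\mid Z]=R\int_{I_w}\hat{\mathbb E}\,\varphi_\tau(y-z\cdot\bar q)\,dy.$$
The function $z\mapsto\varphi_\tau(y-z\cdot\bar q)$ is bounded by $1/\tau$, and its superlevel sets are slabs. Its empirical mean is therefore within $R^{-1/3}/\tau$ of its Gaussian mean $\varphi_{|q(w)|}(y)$. By (2),
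$$\mathbb E[X_w\mid Z]=(1\pm\eta)R\delta.$$
Conditional independence of the rows and (2) also give
$$\mathbb E[X_wX_{w'}\mid Z]\le(1+\eta)^2(R\delta)^2+\begin{cases}T^{O(1)}R\delta^2/\theta_{ww'},&w\ne w',\\2R\delta,&w=w'.\end{cases}$$
Irregular $Z$ can be ignored because $\delta\ge e^{-O(T)}$. Summing with Lemma A.9, we obtain $\mathbb EX=(1\pm2\eta)R\delta|\mathcal W|$ and
$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le C\eta+\frac{T^{O(1)}}R+\frac C{R\delta|\mathcal W|}=O(T^{-2}).$$
So $X\ge\frac34R\delta|\mathcal W|$ with probability $1-O(T^{-2})$.

**Isolating them.** Choose $s=C_1\delta$ so large that the lower bound $cs\sigma$ of Lemma A.5 exceeds the upper bound on the $l_w$. Choose $I^*=(a_*-C_2R^2\delta\sigma,a_*]$ so that its length exceeds the upper bound of Lemma A.5 for the shift $R^2s$. In particular, $I_w\subseteq I^*$.

Let $Y$ count the triples $(j,w,w')$ with $w\sim w'$ in $\mathcal W$ and $H_j(w),H_j(w')\in I^*$. By (2) and Lemma A.9,
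$$\mathbb EY\le T^{O(1)}R|\mathcal W|\,R^4\delta^2M^T/N_m=\frac{T^{O(1)}}R\cdot R\delta|\mathcal W|.$$
So $Y\le\frac12R\delta|\mathcal W|$ with probability $1-O(T^{-2})$.

Put $\nu=\delta|\mathcal W|/4$. Call neuron $j$ *rich* if at least $\nu$ words $w\in\mathcal W$ have $H_j(w)\in I_w$ while no $w'\sim w$ in $\mathcal W$ has $H_j(w')\in I^*$. When both estimates hold, $X-Y\ge R\nu$. Hence some neuron is rich with probability $1-O(T^{-2})$.

**From isolated gates to rank.** Let $\mathcal L$ be the set of $G$ for which every $B_j$, restricted to $\mathcal W$, has rank below $\nu/2$. Let $\mathcal E_j$ be the part of $\mathcal L$ on which:

- neuron $j$ is rich;
- the bounds on all $l_w$ hold;
- the conclusion of Lemma A.5 holds for all words and all shifts $s,2s,\dots,R^2s$.

The last two conditions exclude only a negligible event.

For $G\in\mathcal E_j$ and $1\le i\le R^2$, consider $B_j(G+is\Psi_j)-B_j(G)$ on $\mathcal W$. It vanishes unless $H_j(w)\in I^*$, and it equals $1$ when $H_j(w)\in I_w$. It thus has at least $\nu$ nonzero entries that are alone in their rows and columns, so its rank is at least $\nu$. It follows that $G+is\Psi_j\notin\mathcal L$.

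Since $R^2s\le T^{-2}$, Lemma A.6 gives $\mathbb P(\mathcal E_j)\le CR^{-2}$. Summing over $j$, we get $\mathbb P(\mathcal L)=O(T^{-2})$. Outside $\mathcal L$, Lemma A.8 yields
$$\operatorname{rk}_m\ge\nu/2-1\ge T^{-O(1)}R^{-5}N_m-1\ge R^{-6}N_m.$$
A union bound over $m$ completes the proof. ∎

### A.6 Proof of Theorem 4.2, part 3

Let $g\le1$. Consider the $2^{\lfloor(T-1)/2\rfloor}$ words with $x_t\in\{1,2\}$ for even $t<T$ and $x_t=1$ otherwise. We show that their frozen polynomials are linearly independent outside a negligible event.

This suffices. Only countably many polynomials are rational combinations of possible frozen polynomials, and almost surely no nonzero one vanishes at $(G,o)$. So the scores of these words are linearly independent over $\mathbb Q$, and Lemma 3.1(c) applies.

Fix a coordinate $*$ at which $p_1$ is nonzero. For $(j_1,\dots,j_{T-1})\in J_1\times\dots\times J_{T-1}$, take the monomial
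$$G_{j_1,*}\,G_{j_2,(1,j_1)}\cdots G_{j_{T-1},(1,j_{T-2})}\,o_{(1,j_{T-1})}.$$
For independent weights, the $t$-th factor is taken from block $t$. The rows $j_t$ are distinct, so exactly one path through the network produces this monomial, even when the weights are shared. Up to a common nonzero factor, the coefficients of these monomials in $P_w$ form the tensor
$$\Delta_1(w)\otimes\dots\otimes\Delta_{T-1}(w),\qquad\Delta_t(w)=\big(\mathbf 1[h_{t,j}(w)>a_1(x_{t+1})]\big)_{j\in J_t}.$$

Each $\Delta_t(w)$ is nonzero, by regularity on $J_t$ and the bound $\mathbb P_z(z\cdot p_t>A)\ge c$.

Let $t<T$ be even, and let two of our words first differ at position $t$. By Lemma A.3(a),(d), their features $p,p'$ at time $t$ satisfy $\theta:=\theta(p,p')\ge c/\sqrt T$. Put $a=a_1(1)$. Given $z\cdot p=y$, the variable $z\cdot p'$ is Gaussian with standard deviation $\theta|p'|$ and mean $\kappa y$, where $0\le\kappa|p|\le|p'|$.

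If $\kappa a\ge a$, consider $y\in(a-\theta|p|,a]$. Otherwise consider $y\in(a,a+\theta|p|]$. This range has probability at least $c\theta$. For each $y$ in it, $z\cdot p'$ falls on the other side of $a$ with probability at least $c$. By regularity on $J_t$, the two vectors $\Delta_t$ differ. Being distinct nonzero $0/1$ vectors, they are linearly independent.

For even $t$, the factor $\Delta_{t-1}\otimes\Delta_t$ depends only on $x_1,\dots,x_t$, and we have shown that its two values for a given prefix are linearly independent. Induction over even $t$ proves that all the coefficient tensors are linearly independent. A possible last factor $\Delta_{T-1}\ne0$ does not affect this. ∎

### A.7 Proof of Theorem 4.4

Let $\rho=\|W\|_2<1/M$, and write $h(w)$ for the state after the word $w$. Let $\mathcal F$ be the space of functions of a word $u$ spanned by the constant $1$ and all functions $u\mapsto\operatorname{ReLU}(h_j(uv))$. It contains $\ell$ and is invariant under $f(u)\mapsto f(ux)$.

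If $\mathcal F$ has finite dimension, a basis $F$ satisfies $F(ux)=A_xF(u)$ for some matrices $A_x$, and the network is multiplicative. As in Appendix A.4, $\dim\mathcal F$ is at most one plus the number of undecided pairs $(v,j)$. It remains to show that this number is finite.

Restrict $b$ to a bounded cube. The states are bounded, and $|h(uv)-h(v)|\le C\rho^{|v|}$. So an undecided pair has $|h_j(v)|\le C\rho^{|v|}$.

Increasing $b_j$ by $s$ changes every state by at most $s/(1-\rho)$ in norm. For nonempty $v$, it therefore increases $h_j(v)$ by at least
$$s-\frac{\rho s}{1-\rho}=s\,\frac{1-2\rho}{1-\rho}>0.$$
By Fubini's theorem, the set of $b$ for which $(v,j)$ is undecided has measure at most $C\rho^{|v|}$. Since $\sum_k(M\rho)^k<\infty$, the Borel–Cantelli lemma proves the first claim.

For the second claim, let $R=1$, $W=\rho\in(1/M,1)$, $o\ne0$ and $\omega_x=U_x+b$. Suppose that the open intervals $(\omega_x,\omega_x+\rho)$ cover $[0,1]$. This is an open condition, and it can be met because $M\rho>1$.

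Every point of $[0,1]$ then has the form $\rho y+\omega_x$ with $y\in(0,1)$. By iteration and contraction, the closure of the set of reachable states contains $[0,1]$.

Starting from $y_0=0$, choose letters $x_k$ and points $y_k\in(0,1)$ with $\rho y_k+\omega_{x_k}=y_{k-1}$. From a state $h\in[0,1]$, reading $v_k=x_k\cdots x_1$ produces the score
$$o\,\rho^k\operatorname{ReLU}(h-y_k).$$
For fixed letters and $k\ne k'$, the difference $y_k-y_{k'}$ is a nonconstant affine function of $b$. So for almost every $b$ all the $y_k$ are distinct, and these functions of $h$ are linearly independent on $[0,1]$.

By continuity, the functions $u\mapsto\ell(uv_k)$ are linearly independent. For a multiplicative network they would span a space of finite dimension. ∎
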